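# Planning with a reference policy under random transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Monte Carlo planning in a Markov decision process with horizon $H$, arbitrary state and action spaces, and total reward in $[0,1]$. The planner has a simulator and can draw actions from a reference policy. It must maximize, to within $\varepsilon$, the expected reward times $\lambda\ge1$ minus the KL divergence from the reference policy. We show that, for small $\varepsilon$ and $H\ge1/\varepsilon$, the minimax number of queries is
$$e^{\Theta(\lambda)}\,H^{\Theta\left(\lambda/\log(1+\lambda)+\log\log(1/\varepsilon)\right)}.$$
The cost is therefore polynomial in the horizon for fixed $\lambda$ and $\varepsilon$, but it is not polynomial in $H$ and $1/\varepsilon$ jointly, even for $\lambda=1$. We also determine, up to a constant factor in the exponent, the cost of matching the unregularized reward of every policy within a given divergence of the reference.

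## 1 Introduction

We study an agent that uses a simulator to improve on a given policy at decision time. There may be too many states ever to see one twice, and too many actions to list, so the agent draws its candidate actions from the given policy. Examples are a game-playing program guided by a policy network, a controller that perturbs a nominal control law, and a language model that interacts with tools or users. The usual objective is $\lambda$ times the expected reward minus the KL divergence from this reference policy.

With deterministic transitions, the problem has a simple solution. One draws complete trajectories from the reference policy, accepts a trajectory of reward $R\in[0,1]$ with probability $e^{\lambda(R-1)}$, and replays the accepted one. This is exactly optimal and takes $O(He^\lambda)$ queries in expectation.

With random transitions this method fails, because it selects lucky transitions that the agent cannot replay. Planners that handle random transitions in general state spaces recurse over the horizon, and their guarantees are exponential in it. To our knowledge, it has been open whether a reference policy removes this exponential dependence, and whether any planner matches the efficiency of rejection sampling. We show that the first answer is yes and the second is no, and we find the order of the optimal exponent of $H$.

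### 1.1 Summary of our contributions

We prove that regularized planning needs $e^{\Omega(\lambda)}H^{\Omega(\lambda/\log\lambda)}$ queries for large $\lambda$. It also needs $H^{\Omega(\log\log(1/\varepsilon))}$ queries for small $\varepsilon\ge1/H$. The powers of $H$ are necessary even with two actions, a uniform reference policy and known transitions.

We give a planner that matches both bounds up to a constant factor in the exponent. It assumes no smoothness, mixing or function class, and it never evaluates a density. Its recursion depth does not depend on $H$: each level reduces a worst-case gap from $g$ to about $g-\log(1+g)$.

We then remove the regularization. Coming within $\varepsilon$ of every policy of divergence at most $\kappa\ge1$ takes $e^{\Theta(x)}H^{\Theta(x/\log x)}$ queries, where $x=\kappa/\varepsilon$ is large. At fixed accuracy, competing with every policy whose trajectory density is at most $C$ takes $C^{\Theta(1+\log H/\log\log C)}$ queries. With deterministic transitions, best-of-$N$ sampling solves this last task with $O(HC)$ queries.

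### 1.2 Related work

Earlier results differ in whether the transitions are deterministic and in whether the horizon is treated as a constant.

With deterministic transitions, regularized control is a sampling problem [12, 23]. Huang et al. [11] analyze best-of-$N$ and rejection sampling in terms of the coverage of the reference policy. Applied to random transitions, the sampling formulation is known to be too optimistic [17, 21].

With random transitions, sparse sampling [13] has a cost that is independent of the number of states and exponential in the horizon. The same paper shows that this is unavoidable against the unrestricted optimum. Extensions to continuous actions include [1, 18].

Later work improves the dependence on the accuracy at a fixed discount factor. Polynomial bounds for finitely many actions are given in [10] with regularization and in [2] without it. The closest setting to ours is that of Meunier, Reisinger and Zhang [19], who allow general state and action spaces and sample actions from a reference measure. They assume $\gamma e^\lambda<1$, where $\gamma$ is the discount factor and $\lambda$ is the range of the values divided by the temperature. This restricts $\lambda$ to about the reciprocal of the effective horizon.

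Long horizons have been treated under additional structure, such as linear softmax policies [7] or a short effective horizon [15]. See also [16] for a recent graph-based planner. For optimal stopping, Goldberg and Chen [9] obtain a cost polynomial in the horizon at fixed accuracy, by nested simulation whose depth is independent of the horizon.

Our algorithm uses nested rollouts [4, 24] and potential-based shaping [20]. It repeatedly tightens an optimistic value, as do the dual iterations of [5, 6], which belong to the theory of information relaxation [3, 22]. Our renewal estimate is a relative of Khas'minskii's lemma [14]. Our lower bound composes hard instances by the delayed-query simulation of Gavinsky, Lee, Santha and Sanyal [8]. The new ingredients are the horizon-free rate $g\mapsto g-\log(1+g)$, an implementation in which sampling errors only add up across levels, and instances showing that the resulting order of depth is necessary.

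## 2 Problem formulation

An instance consists of:

- disjoint state spaces $\mathcal S_1,\dots,\mathcal S_{H+1}$ and an action space $\mathcal A$, all standard Borel;
- an initial state $s_1\in\mathcal S_1$;
- a transition kernel $P(\cdot|s,a)$ from $\mathcal S_h$ to $\mathcal S_{h+1}$;
- a Markov reference policy $\pi_0(\cdot|s)$;
- a measurable reward $R:\mathcal S_{H+1}\to[0,1]$.

States in $\mathcal S_{H+1}$ are *terminal*. Running rewards with total in $[0,1]$ are covered by recording their sum in the state.

Policies may be randomized and history dependent. Let $\mathbb P^\pi_s$ be the law of the trajectory of $\pi$ started at $s$, and omit $s$ when $s=s_1$. Define
$$J(\pi)=\mathbb E^\pi R(s_{H+1}),\qquad \mathrm{KL}(\pi)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_0}),\qquad F(\pi)=\lambda J(\pi)-\mathrm{KL}(\pi).$$

A *query* draws an action from $\pi_0(\cdot|s)$, draws a state from $P(\cdot|s,a)$, or reads $R$ at a terminal state. A *planner* plays one episode and may make queries before each action. Its play defines a policy $\hat\pi$. Its *budget* is the largest number of queries that it can make in an episode. Our lower bounds allow queries at arbitrary states. Our algorithm queries only states and actions that it has already seen.

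We consider the smallest budget that guarantees each of the following on every instance of horizon $H$:

- $N_{\rm reg}(H,\lambda,\varepsilon)$: $F(\hat\pi)\ge F(\pi)-\varepsilon$ for all $\pi$.
- $N_{\rm KL}(H,\kappa,\varepsilon)$: $J(\hat\pi)\ge J(\pi)-\varepsilon$ for all $\pi$ with $\mathrm{KL}(\pi)\le\kappa$.
- $N_{\rm cov}(H,C,\varepsilon)$: $J(\hat\pi)\ge J(\pi)-\varepsilon$ for all $\pi$ with $d\mathbb P^\pi/d\mathbb P^{\pi_0}\le C$.

Logarithms are natural unless a base is shown. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise. We write $Pf(s,a)=\int f\,dP(\cdot|s,a)$ and, for $x\ge2$,
$$\Lambda_H(x)=x\Big(1+\frac{\log H}{\log x}\Big).$$

## 3 Query lower bounds

A planner faces two difficulties. The first is finding a rare good action, which costs $e^{\Omega(\lambda)}$ queries even when $H=1$. The second is deciding whether a good outcome is due to its actions or to chance. The next theorem shows that the second difficulty dominates at long horizons.

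**Theorem 3.1.** *There is an absolute constant $x_0$ such that the following hold.*

*(a) If $\lambda\ge x_0$ and $\varepsilon\le1$, then $\log N_{\rm reg}(H,\lambda,\varepsilon)=\Omega(\Lambda_H(\lambda))$.*

*(b) If $\lambda\ge1$ and $x_0\le1/\varepsilon\le H$, then $\log N_{\rm reg}(H,\lambda,\varepsilon)=\Omega(\log H\cdot\log\log(1/\varepsilon))$.*

*(c) Let $H\ge2$ and $\varepsilon\le1/4$. If $\kappa/\varepsilon\ge x_0$, then $\log N_{\rm KL}(H,\kappa,\varepsilon)=\Omega(\Lambda_H(\kappa/\varepsilon))$. If $\log C\ge x_0$, then $\log N_{\rm cov}(H,C,\varepsilon)=\Omega(\Lambda_H(\log C))$.*

Part (a) excludes every bound of the form $f(\lambda,\varepsilon)H^{O(1)}$. Part (b) excludes a bound polynomial in $H$ and $1/\varepsilon$ at any fixed $\lambda\ge1$.

*Proof sketch.* The complete argument is in Appendix A.2.

We build a tree of blocks, each with a hidden type. Inside a block, a hidden score takes many small steps. The actions drive the score in a block of type 1, and the transitions drive it in a block of type 0. A high final score makes the next block likely to have type 1. After $k$ blocks, the type reached determines the reward.

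Two paths through a block share almost the same number of score increments under either type. Learning the type of a block therefore requires the types of $H^{\Omega(1)}$ of its children. These costs multiply, so learning the type of the root takes $H^{\Omega(k)}$ queries.

A policy that knows the instance can stay in blocks of type 1 at a divergence of $O(\log k)$ per block. This allows $k\asymp\lambda/\log\lambda$ and gives (a) and (c). With other parameters, the difference in value between the two types is roughly squared by each block. This allows $k\asymp\log\log(1/\varepsilon)$ and gives (b). ∎

## 4 Algorithms and query upper bounds

We first treat the regularized objective. We then use the same planner to compete with policies of unknown divergence.

### 4.1 An algorithm for the regularized objective

A *pair* $(\pi,c)$ consists of a Markov policy and a bounded measurable cost on states. It defines
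$$G_{\pi,c}(\nu|s)=\mathrm{KL}(\mathbb P^\nu_s\|\mathbb P^\pi_s)+\mathbb E^\nu_s\sum_i c(s_i),\qquad \Delta_{\pi,c}(s)=\inf_\nu G_{\pi,c}(\nu|s).$$
The sum runs from $s$ to the terminal state, both included. We call $\sup_s\Delta_{\pi,c}(s)$ the *gap* of the pair.

Let $c_0=\lambda(1-R)$ on terminal states and $c_0=0$ elsewhere. Then $G_{\pi_0,c_0}(\nu|s_1)=\lambda-F(\nu)$, and the gap of $(\pi_0,c_0)$ is at most $\lambda$.

For a bounded measurable function $D$ on states, put $Z(s)=\int e^{PD(s,a)}\pi(da|s)$, with $Z=1$ on terminal states. The *shifted pair* is
$$\pi^D(da|s)=\frac{e^{PD(s,a)}}{Z(s)}\,\pi(da|s),\qquad c^D=c+D-\log Z.\tag{1}$$
Shifting adds $D(s)$ to the objective of every policy, so it does not change which policies are good. We will choose shifts that keep the cost nonnegative and shrink the gap. Once the gap is small, the policy of the pair is nearly optimal.

For $c\ge0$ and a small $\theta$, we use
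$$u(s)=\mathbb E^\pi_s\exp\Big(-\sum_i c(s_i)\Big),\qquad D=\log\big(\theta+(1-\theta)u\big).\tag{2}$$
Here $u(s)$ is the probability that the cost of a run of $\pi$ stays below an independent exponential threshold of mean one. The floor $\theta$ spares us from estimating very small probabilities.

Algorithm 1 performs $d$ such shifts by simulation. Its parameters are
$$d=\Big\lceil\frac{9\lambda}{\log(1+\lambda)}\Big\rceil+\Big\lceil\log_2\log_2\frac8\varepsilon\Big\rceil+2,\qquad \theta=\frac{\varepsilon}{64\lambda},\qquad \zeta=\frac{\varepsilon}{100dH},$$
$$B=\lambda+d\log\frac1\theta,\qquad M=\Big\lceil\Big(\frac{9HB}{\theta^2\zeta}\Big)^2\Big\rceil.$$

---

**Algorithm 1: Nested Threshold Planner**

In each state $s$ of the episode, play $\mathrm{Act}_d(s)$. Every call uses fresh randomness.

- $\mathrm{Act}_0(s)$: return a draw from $\pi_0(\cdot|s)$.
- $\mathrm{Cost}_0(s)$: return $c_0(s)$.

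For $j=0,\dots,d-1$:

- $\mathrm{Index}_j(s)$: Simulate $M$ runs from $s$ to a terminal state using $\mathrm{Act}_j$. At each state of each run, average $M$ calls of $\mathrm{Cost}_j$. A run *passes* if the sum of its averages is at most a fresh $\mathrm{Exp}(1)$ threshold. Return $\log(\theta+(1-\theta)\hat u)$, where $\hat u$ is the fraction of runs that pass.

- $\mathrm{Weight}_j(s,a)$: Draw $s'_1,\dots,s'_M$ from $P(\cdot|s,a)$. Return $\exp\big(\frac1M\sum_i\mathrm{Index}_j(s'_i)\big)$.

- $\mathrm{Act}_{j+1}(s)$: Draw $a\leftarrow\mathrm{Act}_j(s)$. Return $a$ if $\mathrm{Weight}_j(s,a)$ is at least a fresh uniform threshold in $[0,1]$. Otherwise discard $a$ and draw again. After $M$ discards, return a fresh $\mathrm{Act}_j(s)$.

- $\mathrm{Cost}_{j+1}(s)$: Let $\hat c$ be the average of $M$ calls of $\mathrm{Cost}_j(s)$. Let $\hat Z$ be the average of $\mathrm{Weight}_j(s,a)$ over $M$ draws $a\leftarrow\mathrm{Act}_j(s)$, with $\hat Z=1$ if $s$ is terminal. Return $\max\{0,\ \hat c+\mathrm{Index}_j(s)-\log\hat Z\}$.

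---

**Theorem 4.1.** *For all $H\ge1$, $\lambda\ge1$ and $\varepsilon\in(0,1]$, Algorithm 1 satisfies $F(\hat\pi)\ge\sup_\pi F(\pi)-\varepsilon$ on every instance. Its budget is $(2H\lambda/\varepsilon)^{O(d)}$.*

*Proof sketch.* The complete argument is in Appendix A.3.

Take a pair with $c\ge0$ and gap $g$. Follow $\pi$ until the accumulated cost is about to cross the exponential threshold, and then switch to an optimal policy. The switch occurs with probability $1-u(s)$ and costs at most $g$. The cost paid before it has mean at most $1-u(s)$. Hence $\Delta\le(1+g)(1-u)$.

Ignoring $\theta$, the shifted pair has gap at most
$$\max_{u>0}\big\{(1+g)(1-u)+\log u\big\}=g-\log(1+g).$$
This map takes $O(\lambda/\log(1+\lambda))$ steps to bring $\lambda$ below $1/2$, and it converges quadratically afterwards.

For the sampling errors, we compare each level with the exact shift of the pair that the previous level actually implements. An error then perturbs the objective once and is never amplified, so the same polynomial sample size serves all levels. ∎

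**Corollary 4.2.** *For $\lambda\ge1$ and $x_0\le1/\varepsilon\le H$,*
$$\log N_{\rm reg}(H,\lambda,\varepsilon)=\Theta\Big(\lambda+\Big(\frac{\lambda}{\log(1+\lambda)}+\log\log\frac1\varepsilon\Big)\log H\Big).$$

*Proof.* For the lower bound, combine parts (a) and (b) of Theorem 3.1. When $\lambda<x_0$, part (b) alone suffices.

For the upper bound, use $\log(2H\lambda/\varepsilon)\le2\log(1+\lambda)+2\log H$ in Theorem 4.1. The only additional term is $\log\log(1/\varepsilon)\cdot\log(1+\lambda)$. It is $O(\log\log(1/\varepsilon)\log H)$ if $\lambda\le H$, and $O(\lambda)$ if $\lambda>H\ge1/\varepsilon$. ∎

### 4.2 An algorithm not knowing the divergence of the comparator

For the unregularized problem, $\lambda$ only sets the amount of computation. One run competes with all policies at once.

**Theorem 4.3.** *For $\lambda\ge2$, Algorithm 1 with accuracy parameter $1$ has budget $\exp(O(\Lambda_H(\lambda)))$ and satisfies*
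$$J(\pi)-J(\hat\pi)\le\frac{\mathrm{KL}(\pi)+1}{\lambda}\qquad\text{for every policy }\pi.$$
*Consequently, for $H\ge2$, $\varepsilon\le1/4$, $\kappa\ge1$, $\kappa/\varepsilon\ge x_0$ and $\log C\ge x_0$,*
$$\log N_{\rm KL}(H,\kappa,\varepsilon)=\Theta\big(\Lambda_H(\kappa/\varepsilon)\big),\qquad \log N_{\rm cov}(H,C,\varepsilon)=\Theta_\varepsilon\big(\Lambda_H(\log C)\big),$$
*where the constants in $\Theta_\varepsilon$ may depend on $\varepsilon$.*

*Proof.* Theorem 4.1 gives the budget, and also
$$\lambda J(\hat\pi)\ge F(\hat\pi)\ge\lambda J(\pi)-\mathrm{KL}(\pi)-1.$$
Taking $\lambda=2\kappa/\varepsilon$ bounds $N_{\rm KL}$. A policy of density at most $C$ has divergence at most $\log C$, which bounds $N_{\rm cov}$. The lower bounds are Theorem 3.1(c). ∎

**Remark 4.4.** The parameter $\lambda$ is the range of the total reward divided by the temperature. It is independent of $H$ for outcome rewards, such as winning a game or completing a task. With rewards of order one at every step and a fixed temperature, $\lambda$ is of order $H$, and our upper bound is exponential in $H$.

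## 5 Conclusion

We determined, up to a constant factor in the exponent, the query complexity of planning with a reference policy under random transitions. The reference policy makes the cost polynomial in the horizon, with a degree that must grow like $\lambda/\log\lambda$ and like $\log\log(1/\varepsilon)$.

Our constants are large, and we do not claim that Algorithm 1 is practical. We leave open the leading constants in the exponents, the joint dependence of $N_{\rm reg}$ on its parameters when $H$ is much smaller than $1/\varepsilon$, and the dependence of $N_{\rm cov}$ on $\varepsilon$.

## A Appendix

### A.1 Preliminaries

We use the following standard inequalities.

- **Hoeffding.** If $|Y|\le\rho$, then $\mathbb Ee^{Y}\le e^{\mathbb EY+\rho^2/2}$. An average of $K$ independent Bernoulli variables deviates from its mean by more than $\eta$ with probability at most $2e^{-2K\eta^2}$.
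- **Paley–Zygmund.** If $Y\ge0$, then $\mathbb P(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$.
- **Ville.** A nonnegative martingale started at $1$ ever exceeds $z$ with probability at most $1/z$.
- **Data processing and Pinsker.** If an event has probability $p$ under $\mathbb P$ and $q$ under $\mathbb Q$, then $p\log(1/q)\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$ and $2(p-q)^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)$.

The next lemma records the shaping identity and the soft Bellman equation in our notation.

**Lemma A.1.** *Let $(\pi,c)$ be a pair.*

*(i) For every bounded measurable $D$, policy $\nu$ and state $s$,*
$$G_{\pi^D,c^D}(\nu|s)=G_{\pi,c}(\nu|s)+D(s).$$

*(ii) The function $\Delta=\Delta_{\pi,c}$ equals $c$ on terminal states. Elsewhere,*
$$\Delta(s)=c(s)-\log\int e^{-P\Delta(s,a)}\pi(da|s).\tag{3}$$
*Moreover, $G_{\pi,c}(\nu|s)-\Delta(s)=\mathrm{KL}(\mathbb P^\nu_s\|\mathbb P^{\pi^*}_s)$, where $\pi^*=\pi^{-\Delta}$.*

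*Proof.* Let $s=s_h$. The log-density of $\mathbb P_s^{\pi^D}$ with respect to $\mathbb P_s^\pi$ is the bounded function $\sum_{i=h}^H(PD(s_i,a_i)-\log Z(s_i))$. Under any policy, $PD(s_i,a_i)$ and $D(s_{i+1})$ have the same mean. The shift therefore changes the objective by
$$-\mathbb E_s^\nu\sum_{i=h}^H\big(D(s_{i+1})-\log Z(s_i)\big)+\mathbb E_s^\nu\sum_{i=h}^{H+1}\big(D(s_i)-\log Z(s_i)\big)=D(s).$$

For (ii), define $\Delta$ by the stated recursion and apply (i) with $D=-\Delta$. Then $c^D=0$, which gives the divergence formula. That formula shows that $\Delta$ is the infimum. ∎

For the pair $(\pi_0,c_0)$, the *value* $V=\lambda-\Delta$ satisfies
$$V=\lambda R\ \text{ on terminal states},\qquad V(s)=\log\int e^{PV(s,a)}\pi_0(da|s)\ \text{ elsewhere}.\tag{4}$$
The optimal policy is $\pi^*\propto e^{PV}\pi_0$, and
$$F(\pi^*)-F(\nu)=\mathrm{KL}(\mathbb P^\nu\|\mathbb P^{\pi^*}).\tag{5}$$

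### A.2 Proof of Theorem 3.1

**The tree.** Fix integers $k,L,K\ge1$. The actions are $\pm1$, and $\pi_0$ is uniform.

A *block* begins with $L$ rounds. In each round the agent chooses an action at a *decision node*, and then a fair coin in $\{\pm1\}$ is tossed at a *coin node*. The state records all these actions and coins, so a block has $4^L$ *paths*. In one further stage, the action is ignored and the process moves to one of the $K$ *exits* of its path, chosen uniformly.

There is one block of generation 1, the root. For $j<k$, each exit of a block of generation $j$ starts its own block of generation $j+1$. The exits of generation $k$ are terminal. The horizon is $k(L+1)$. We reach any larger horizon by adding stages in which nothing happens.

**The rewards.** Fix $\rho>0$, $t\in\mathbb R$ and $r\in(0,1]$, and let $\psi(z)=1/(1+e^{-z})$. Blocks and exits have types in $\{0,1\}$. The type of the root is given, and every other block has the type of the exit that starts it.

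Given the type $b$ of a block, we generate the types of its exits with fresh randomness, as follows.

1. Give each decision node and each coin node $v$ an independent uniform sign $\sigma(v)$.
2. Give each path the score $X=\rho\sum_{i=1}^L\sigma(v_i)y_i$. If $b=1$, then $v_i$ and $y_i$ are the decision node and the action of round $i$. If $b=0$, they are the coin node and the coin of round $i$.
3. Give each exit of the path type 1 with probability $\psi(X-t)$, independently.

The reward of a terminal exit is $r$ times its type. The transitions and the reference policy are fixed, so only reward queries carry information.

Call an instance *$\eta$-typical* if, for every path of every block, the fraction of its exits of type 1 is within $\eta$ of $\psi(X-t)$. For fixed $k$ and $L$, the total number of paths is polynomial in $K$. By Hoeffding's inequality and a union bound, the instance is $\eta$-typical with probability tending to one as $K\to\infty$, for either root type.

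**Lemma A.2.** *Fix $m$ distinct exits of a block, and fix the types of the first $m-1$. Let $p_b$ be the conditional probability that the last one has type 1 when the block has type $b$. Then $|p_1-p_0|\le4\rho m^2$.*

*Proof.* Consider the states at the start of a round that lie on a path to one of these exits. Call such a state *splitting* if two of these paths pass through it and differ in the action or coin of that round. There are at most $m-1$ splitting states.

The score increments in the round that starts at a state depend only on the signs of its decision node and its two coin nodes. They are therefore independent across states. At a state that is not splitting, all the paths through it receive one common uniform increment $\pm\rho$, under either block type.

Couple the two types so that these increments agree. Each of the $m$ scores then differs between the types by at most $2\rho(m-1)$.

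Given the scores, the probability of a pattern of exit types is a product of $m$ factors of the form $\psi(X-t)$ or $1-\psi(X-t)$. Both $\log\psi$ and $\log(1-\psi)$ are 1-Lipschitz. Taking expectations, the probabilities of any pattern under the two types are within a factor $e^{2\rho m^2}$ of each other.

The same holds for patterns of the first $m-1$ exits. Hence $|p_1-p_0|\le|\log p_1-\log p_0|\le4\rho m^2$. ∎

**Lemma A.3.** *Let $\delta=5\rho^{1/3}$. If a randomized algorithm reads at most $N$ terminal types, then its output laws under the two root types are within total variation distance $N\delta^k$.*

*Proof.* Consider an algorithm that reads types of exits of generation $j$. We may assume that it never reads one twice. We simulate it by an algorithm that reads only types of blocks of generation $j$. Put $n=\lceil\rho^{-1/3}\rceil$.

When an exit is requested, compute the probabilities $p_0,p_1$ of Lemma A.2 from the earlier answers in the same block. Draw a fresh uniform $U\in[0,1]$ and answer $\mathbf 1\{U\le p_b\}$, where $b$ is the type of the block. This answer can be given without knowing $b$ unless $U$ lies between $p_0$ and $p_1$. We read $b$ when that happens, or when the block receives its $n$-th request, and we remember it afterwards.

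Given their types, the blocks of generation $j$ generate their exits independently. The simulated answers therefore have exactly the right law.

Each of the first $n-1$ requests to a block causes a read with conditional probability at most $4\rho(n-1)^2\le4\rho^{1/3}$. The number of blocks that receive $n$ requests is at most $\rho^{1/3}$ times the total number of requests. So the expected number of reads is at most $\delta$ times the expected number of requests.

For $j\ge2$, the types of blocks of generation $j$ are the types of exits of generation $j-1$. Applying the simulation $k$ times gives an algorithm with the original output law that reads the root type with probability at most $N\delta^k$. Until it does so, its behavior does not depend on that type. ∎

The next lemma gives parts (a) and (c).

**Lemma A.4.** *Let $y$ exceed a sufficiently large absolute constant, and let $H\ge1$. Suppose that a planner of budget $N$ achieves $J(\hat\pi)\ge1/2$ on every instance of horizon $H$ that has a policy with $J(\pi)\ge0.8$ and $d\mathbb P^\pi/d\mathbb P^{\pi_0}\le e^y$. Then $\log N=\Omega(\Lambda_H(y))$.*

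*Proof.* **Case of a short horizon, $H\le y^2$.** Take $m=\lfloor e^y\rfloor$ actions and a uniform reference policy. The first action determines the terminal state. One uniformly chosen action gives reward 1, and the others give 0.

Playing the rewarded action has density $m\le e^y$. The planner plays it with probability at most $(N+1)/m$. Hence $N\ge m/2-1$, which suffices because $\Lambda_H(y)\le3y$.

**Case of a long horizon, $H>y^2$.** Use the tree with
$$k=\Big\lfloor\frac{y}{200\log(20y)}\Big\rfloor,\qquad L=\lfloor H/k\rfloor-1,\qquad w=\log(20k),$$
$$\rho=\sqrt{w/L},\qquad t=2w,\qquad r=1.$$
Since $kw\le y/200$ and $L\ge H/(2k)$, we have $\rho^2\le y/(100H)\le H^{-1/2}$. For large $y$, this gives $4\rho\le1$ and $\delta\le5H^{-1/12}\le H^{-1/24}$.

Consider an $\eta$-typical instance with $\eta=1/(20k)$.

*Root of type 0.* In a block of type 0, the score increments are independent and uniform on $\{\pm\rho\}$ under every policy, because each contains a fresh coin. Thus
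$$\mathbb E\psi(X-t)\le\mathbb Ee^{X-t}\le e^{-3w/2}\le\eta.$$
The exit taken has type 1 with probability at most $2\eta$. A union bound over the $k$ generations shows that every policy has $J\le0.1$.

*Root of type 1.* Let $\pi^\circ$ play $\sigma(v)$ with probability $(1+4\rho)/2$ at each decision node $v$ of a block of type 1, and let it follow $\pi_0$ elsewhere. In a block of type 1, the increments are then independent and $\mathbb EX=4\rho^2L=4w$. Thus
$$\mathbb E[1-\psi(X-t)]\le\mathbb Ee^{t-X}\le e^{-3w/2}\le\eta.$$
The same union bound gives $J(\pi^\circ)\ge0.9$. Each round contributes at most $(4\rho)^2$ to the divergence, so $\mathrm{KL}(\pi^\circ)\le16kw\le0.08y$.

Let $\pi$ follow $\pi^\circ$ until the running likelihood ratio against $\pi_0$ first exceeds $e^y/2$, and follow $\pi_0$ afterwards. Each step multiplies the ratio by at most 2, so $\pi$ has density at most $e^y$.

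By Ville's inequality, the crossing has probability at most $2e^{-y}$ under $\pi_0$. By data processing, its probability under $\pi^\circ$ is at most
$$\frac{0.08y+\log2}{y-\log2}\le0.1.$$
So $J(\pi)\ge0.8$, and the planner must achieve $J(\hat\pi)\ge1/2$.

*Distinguishing the two roots.* Simulate one episode of the planner and output its terminal reward. This reads at most $N+1$ types. Lemma A.3, with $K\to\infty$, gives $(N+1)\delta^k\ge0.4$. Hence $N+1\ge0.4H^{k/24}$, and $k\log H=\Omega(\Lambda_H(y))$ in this case. ∎

**Proof of part (a).** Put $y=\lambda/5$. On an instance as in Lemma A.4, a planner for the regularized objective satisfies
$$\lambda J(\hat\pi)\ge F(\hat\pi)\ge0.8\lambda-y-1\ge\lambda/2$$
for $\lambda\ge10$. So the lemma applies.

**Proof of part (c).** For $N_{\rm cov}$, apply Lemma A.4 with $y=\log C$, using $0.8-\varepsilon\ge1/2$.

For $N_{\rm KL}$, put $y=\kappa/(4\varepsilon)$ and take an instance of horizon $H-1$ as in the lemma. Add a first stage that, whatever the action, enters this instance with probability $4\varepsilon$ and otherwise leads to reward 0.

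The comparator now has divergence at most $4\varepsilon y=\kappa$ and reward at least $3.2\varepsilon$. Conditional on entry, the planner must earn at least $2.2\varepsilon/(4\varepsilon)>1/2$. It therefore gives a planner for the lemma with the same budget. Finally, $\Lambda_{H-1}(y)=\Omega(\Lambda_H(\kappa/\varepsilon))$.

**Proof of part (b).** Let $k$ be the largest integer with $1000^{-2^k}\ge20\sqrt\varepsilon$. Then $k=\Theta(\log\log(1/\varepsilon))$, and we choose $x_0$ so that $k\ge24$. Use the tree with
$$L=\lfloor(H-1)/k\rfloor-1,\qquad\rho=L^{-1/2},\qquad t=0,\qquad r=1/\lambda.$$
Since $H\ge1/\varepsilon\ge x_0$, we have $L\ge\sqrt H$ and again $\delta\le H^{-1/24}$.

*Values of the two types.* Let $X$ be a sum of $L$ independent uniform variables on $\{\pm\rho\}$. By symmetry, $\mathbb E\psi(X)=1/2$. Define $\alpha_0=0$, $\beta_0=1$ and
$$\alpha_{i+1}=\alpha_i+\frac{\beta_i}2,\qquad \beta_{i+1}=\log\mathbb E\exp\Big(\beta_i\big(\psi(X)-\tfrac12\big)\Big).$$
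Then $0\le\beta_{i+1}\le\beta_i/2$, so $\alpha_i,\beta_i\in[0,1]$.

We claim that, in an $\eta$-typical instance, a block or terminal exit of type $b$ with $i$ generations left to play has value within $i\eta$ of $\alpha_i+b\beta_i$. This holds for $i=0$.

Suppose that it holds for the exits of a block. At the end of a path of score $z$, the value is within $(i+1)\eta$ of $\alpha_i+\beta_i\psi(z)$. The recursion (4) is nonexpansive in the supremum norm, so we may use this last expression as the value at the end of the path, at a total error of $(i+1)\eta$. Now apply backward induction over the $L$ rounds.

- In a block of type 0, both actions have the same expected value. The block has value $\alpha_i+\beta_i\mathbb E\psi(X)=\alpha_{i+1}$.
- In a block of type 1, the coins do not affect the value, and the two actions move the score by $\rho$ and $-\rho$. The block has value $\alpha_i+\log\mathbb Ee^{\beta_i\psi(X)}=\alpha_{i+1}+\beta_{i+1}$.

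This proves the claim.

*Size of the difference.* Since $\mathbb EX^2=1$ and $\mathbb EX^4\le3$, the Paley–Zygmund inequality gives $\mathbb P(X^2\ge1/2)\ge1/12$. On this event, $|\psi(X)-1/2|\ge1/6$. By symmetry and $\cosh z\ge1+z^2/2$,
$$\beta_{i+1}\ge\log(1+\beta_i^2/864)\ge\beta_i^2/1000.$$
Hence $\beta_k\ge1000^{-2^k}\ge20\sqrt\varepsilon$.

*The first action.* Add an initial state in which action $+1$ enters the tree and action $-1$ leads to the fixed reward $\alpha_k/\lambda$. For root type $b$, the optimal policy plays $+1$ with probability within $k\eta$ of $\psi(b\beta_k)$. Also,
$$\psi(\beta_k)-\psi(0)\ge\beta_k/5\ge4\sqrt\varepsilon.$$

By (5) and Pinsker's inequality, the planner's probability of playing $+1$ is within $\sqrt{\varepsilon/2}$ of the optimal probability. Apply Lemma A.3 to this first action, and let $K\to\infty$ and then $\eta\to0$. We obtain
$$N\delta^k\ge(4-\sqrt2)\sqrt\varepsilon\ge H^{-1/2}.$$
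Therefore $N\ge H^{k/24-1/2}\ge H^{k/48}$. ∎

### A.3 Proof of Theorem 4.1

We first analyze one exact shift, then its simulation, and finally all $d$ levels. For a nonterminal state, write $T_\pi f(s)=\int Pf(s,a)\,\pi(da|s)$. The function $u$ in (2) satisfies $u=e^{-c}$ on terminal states and $u=e^{-c}T_\pi u$ elsewhere.

**Lemma A.5.** *Let $(\pi,c)$ be a pair with $c\ge0$. Let $f$ be measurable with $0\le f\le g$. Suppose that $f\le c$ on terminal states and $f\le c+T_\pi f$ elsewhere. Then $f\le(1+g)(1-u)$.*

*Proof.* We use backward induction. Fix $s$, and put $z=1$ if $s$ is terminal and $z=T_\pi u(s)$ otherwise. Then $z=e^{c(s)}u(s)$. The assumptions and the induction hypothesis give
$$f(s)\le c(s)+(1+g)(1-z).$$

If $(1+g)u(s)\le1$, then $(1+g)(1-u(s))\ge g\ge f(s)$.

Otherwise,
$$(1+g)(z-u(s))=(1+g)u(s)\big(e^{c(s)}-1\big)\ge c(s).$$
Substituting this bound for $c(s)$ gives $f(s)\le(1+g)(1-u(s))$. ∎

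**Lemma A.6.** *Let $(\pi,c)$ be a pair with $c\ge0$ and gap $g$. Let $\theta\in[0,1]$, and define $D$ by (2). Then:*

*(i) $c^D\ge0$.*

*(ii) The gap of $(\pi^D,c^D)$ is at most $g-\log(1+g)+\theta(1+g)$.*

*(iii) $G_{\pi,c}(\pi|s)\le e^g-1$ for all $s$.*

*Proof.* The function $D$ is bounded even when $\theta=0$, because $c$ is bounded and $H$ is finite. Put $\tilde u=e^D=\theta+(1-\theta)u$.

(i) At a nonterminal state, Jensen's inequality gives
$$Z\le T_\pi\tilde u=\theta+(1-\theta)e^cu\le e^c\tilde u.$$
At a terminal state, $Z=1=e^cu\le e^c\tilde u$. Taking logarithms gives $c^D\ge0$.

(ii) We have $0\le\Delta\le g$. By (3) and Jensen's inequality, $\Delta\le c+T_\pi\Delta$. Lemma A.5 and the bound $\tilde u-u\le\theta$ give
$$\Delta\le(1+g)(1-\tilde u)+\theta(1+g).$$
By Lemma A.1(i),
$$\Delta_{\pi^D,c^D}=\Delta+\log\tilde u\le(1+g)(1-\tilde u)+\log\tilde u+\theta(1+g).$$
The right side is largest at $\tilde u=1/(1+g)$, where it equals the stated bound.

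(iii) Part (i) with $\theta=0$ and Lemma A.1(i) show that $\Delta+\log u\ge0$. Hence $u\ge e^{-g}$.

The function $f(s)=G_{\pi,c}(\pi|s)$ is the expected total cost of $\pi$. It equals $c$ on terminal states and $c+T_\pi f$ elsewhere. Its supremum $m$ is finite, so Lemma A.5 gives $m\le(1+m)(1-e^{-g})$. This rearranges to $m\le e^g-1$. ∎

We now turn to the simulation. Let $\pi_j(\cdot|s)$ be the actual law of $\mathrm{Act}_j(s)$, and let $c_j(s)=\mathbb E\,\mathrm{Cost}_j(s)$. The policy of the planner is $\pi_d$.

The outputs of $\mathrm{Index}_j$ lie in $[\log\theta,0]$, and those of $\mathrm{Weight}_j$ lie in $[\theta,1]$. By induction, the outputs of $\mathrm{Cost}_j$ lie in $[0,\lambda+j\log(1/\theta)]\subseteq[0,B]$. In particular, $(\pi_j,c_j)$ is a pair with nonnegative cost.

Let $u_j$ and $D_j$ be the exact functions (2) for this pair. Let $(\bar\pi_{j+1},\bar c_{j+1})$ be its exact shift by $D_j$, with normalizer $Z_j$.

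**Lemma A.7.** *For $0\le j<d$ and every state $s$, we have $|c_{j+1}(s)-\bar c_{j+1}(s)|\le\zeta$. If $s$ is nonterminal, then also*
$$\Big|\log\frac{d\pi_{j+1}(\cdot|s)}{d\bar\pi_{j+1}(\cdot|s)}\Big|\le\zeta.$$

*Proof.* Put $\xi=HB/(\theta\sqrt M)$, so that $9\xi/\theta\le\zeta$. We use three elementary facts:

- An average of $M$ independent copies of a variable with range of length $b$ has mean absolute deviation at most $b/\sqrt M$.
- The exponential is 1-Lipschitz on $(-\infty,0]$.
- The logarithm is $(1/\theta)$-Lipschitz on $[\theta,\infty)$.

*The index.* Given the trajectory of a run, each of its at most $H+1$ averages has mean absolute error at most $B/\sqrt M$ as an estimate of $c_j$. The probability that the run passes is therefore within $(H+1)B/\sqrt M$ of $u_j(s)$. It follows that
$$\mathbb E|\mathrm{Index}_j(s)-D_j(s)|\le\frac{(H+1)B+1}{\theta\sqrt M}\le3\xi.$$

*The weight.* Let $w(a)=e^{PD_j(s,a)}\in[\theta,1]$. Since $\log(1/\theta)\le B$,
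$$\mathbb E|\mathrm{Weight}_j(s,a)-w(a)|\le3\xi+B/\sqrt M\le4\xi.$$

*The cost.* We have $\mathbb E|\hat c-c_j(s)|\le\xi$ and $\mathbb E|\hat Z-Z_j(s)|\le4\xi+1/\sqrt M\le5\xi$. Hence
$$\mathbb E\big|\hat c+\mathrm{Index}_j(s)-\log\hat Z-\bar c_{j+1}(s)\big|\le\xi+3\xi+5\xi/\theta\le\zeta.$$
Taking the positive part cannot increase this error, because $\bar c_{j+1}\ge0$ by Lemma A.6(i).

*The action.* Put $\tilde w(a)=\mathbb E\,\mathrm{Weight}_j(s,a)$ and $\tilde Z=\int\tilde w\,d\pi_j(\cdot|s)$. These lie in $[\theta,1]$ and are within $4\xi$ of $w(a)$ and $Z_j(s)$, respectively. So the logarithms of $\tilde w/\tilde Z$ and $w/Z_j$ differ by at most $8\xi/\theta$.

All $M$ actions are discarded with probability $q=(1-\tilde Z)^M\le1/(\theta M)$. The density of $\pi_{j+1}$ with respect to $\pi_j$ is
$$(1-q)\,\tilde w/\tilde Z+q.$$
This density and $\tilde w/\tilde Z$ both lie in $[\theta,1/\theta]$, and they differ by at most $q/\theta$. Their logarithms therefore differ by at most $1/(\theta^3M)\le\xi/\theta$.

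The density of $\bar\pi_{j+1}$ with respect to $\pi_j$ is $w/Z_j$, so the total error is at most $9\xi/\theta\le\zeta$. ∎

**Decay of the gap.** Write $G_j=G_{\pi_j,c_j}$, and let $g_j$ be the gap of $(\pi_j,c_j)$. A trajectory has at most $H$ actions and $H+1$ states. Lemmas A.1(i) and A.7 therefore give, for every $\nu$ and $s$,
$$G_j(\nu|s)+D_j(s)-3H\zeta\ \le\ G_{j+1}(\nu|s)\ \le\ G_j(\nu|s)+D_j(s)+3H\zeta.\tag{6}$$

Both $3H\zeta$ and $\theta(1+\lambda)$ are at most $\varepsilon/32$. By Lemma A.6(ii), whenever $g_j\le\lambda$,
$$g_{j+1}\le\Psi(g_j),\qquad\text{where }\ \Psi(x)=x-\log(1+x)+\varepsilon/16.$$

The function $\Psi$ is increasing, and it satisfies
$$\Psi(x)\le x-\tfrac12\log(1+x)\quad\text{for }x\ge\tfrac12,$$
$$\Psi(x)\le\frac{x^2}2+\frac\varepsilon{16}\le\max\Big\{x^2,\frac\varepsilon8\Big\}\quad\text{for }0\le x\le\tfrac12.$$
Since $g_0\le\lambda$, we have $g_j\le\lambda$ for all $j$. The gap then passes through three phases.

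1. While it exceeds $\sqrt\lambda$, it falls by at least $\frac14\log(1+\lambda)$ per level. This takes at most $\lceil4\lambda/\log(1+\lambda)\rceil$ levels.
2. While it exceeds $1/2$, it falls by at least $1/5$ per level. This takes at most $\lceil5\sqrt\lambda\rceil\le\lceil5\lambda/\log(1+\lambda)\rceil$ further levels.
3. After $\lceil\log_2\log_2(8/\varepsilon)\rceil$ more levels, it is at most $\varepsilon/8$, and it stays so.

By the choice of $d$, we have $g_d\le\varepsilon/8$.

**Accuracy.** Lemma A.6(iii) gives $G_d(\pi_d|s_1)\le e^{\varepsilon/8}-1\le\varepsilon/4$. Also $G_d(\pi^*|s_1)\ge0$, where $\pi^*$ maximizes $F$.

Sum (6) over $j$, once for $\nu=\pi_d$ and once for $\nu=\pi^*$. The shifts $D_j(s_1)$ cancel in the difference, so
$$F(\pi^*)-F(\pi_d)=G_0(\pi_d|s_1)-G_0(\pi^*|s_1)\le\frac\varepsilon4+6dH\zeta\le\varepsilon.$$

**Budget.** Let $n_j$ bound the number of queries in one call of $\mathrm{Act}_j$ or $\mathrm{Cost}_j$, with $n_0=1$. A call of $\mathrm{Index}_j$ makes at most $4HM^2n_j$ queries, and a call of $\mathrm{Weight}_j$ makes at most $5HM^3n_j$. We may therefore take $n_{j+1}=11HM^4n_j$.

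An episode uses at most $H(11HM^4)^d$ queries. Since $M\le(2H\lambda/\varepsilon)^{O(1)}$, this is $(2H\lambda/\varepsilon)^{O(d)}$. ∎
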